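# Prompting Cannot Make Up for Width: A Sharp Threshold for Worst-Group Robustness of Linear Heads on Frozen Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompting for Robustness (PfR; Setlur et al., 2024) asks a foundation model to annotate a confounder and then trains a robust linear head on frozen features. We determine how wide those features must be. We take $m$ copies of the Gaussian task of Setlur et al. that share one confounder and are independent given it. Let $q$ be the probability that the best robust prediction disagrees with the confounder. As $qm\to\infty$, linear heads can attain the optimal worst-group error, averaged over tasks, at a sharp width threshold of $2q(1-q)m$. The lower bound covers every encoder and every way of choosing the heads, including training on unlimited true group labels. It does not weaken as minority groups become rare. For noiseless features and sufficiently rare minorities, tolerating worst-group error $\delta$ saves only a $\Theta(\sqrt\delta)$ fraction of the width. For noisy features, linear encoders and minimizers of the spectral contrastive loss need width $(1-o(1))m$. For noiseless features, a contrastive loss with negated captions reaches the threshold zero-shot.

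## 1. Introduction

A classifier that relies on a confounder can be accurate on average and still fail on the groups where confounder and label disagree. Setlur et al. (2024) observed that foundation models have this weakness, and that they nevertheless recognize the confounder itself well. Their method, PfR, annotates the confounder by prompting and then fits a linear head with group DRO (Sagawa et al., 2020).

Their analysis of PfR accounts for sampling error and annotation error. More data and better prompts can reduce both. What remains is the error of the best linear head on the frozen features. For a single task this need not be an obstacle, since an encoder can reserve a coordinate for the robust prediction. But a foundation model serves many tasks with one embedding, and a confounder such as the background is correlated with many labels at once.

In this work we ask how narrow the embedding can be before no improvement to PfR helps. We answer the question in the $m$-task version of their data model. One coordinate suffices for perfect confounder prediction and, under strong correlation, for high average accuracy. With $m$ coordinates, robustness is trivial. The true requirement is

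$$k^\star=2q(1-q)\,m ,$$

where $q$ is the probability that the robust prediction disagrees with the confounder.

Our contributions are as follows. First, we prove that $k^\star$ is a sharp threshold over all encoders, uniformly in the strength of the correlation (Theorem 3.1). The construction uses a classical idea, and the lower bound is the main result. Second, for noiseless features we determine up to constants the savings from tolerating errors when minorities are rare, and the best advantage over chance at small width (Theorems 3.2 and 3.3). Third, we show that for noisy features the pretraining objective analyzed by Setlur et al. misses the threshold by the factor $1/(2q(1-q))$, and that for noiseless features another objective attains it (Section 4).

## 2. Problem setup

**Tasks.** Fix $p\in[1/2,1)$ and $\sigma\ge0$. The confounder $c$ is uniform on $\{\pm1\}$. Given $c$, independently for $i=1,\dots,m$,

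$$y_i=\begin{cases}c&\text{with probability }p,\\-c&\text{otherwise,}\end{cases}\qquad x_i\sim\mathcal N(y_i,\sigma^2).$$

The input is $x=(x_1,\dots,x_m,c,x_{\rm n})$, where $x_{\rm n}$ is an independent standard Gaussian vector. For $m=1$ this is the model of Setlur et al. We call the case $\sigma=0$ *noiseless*.

Task $i$ has four groups, given by the value of $(y_i,c)$. We write $\mathrm{err}^{\rm wg}_i(f)$ for the largest of the four error rates of a classifier $f$. Its minimum over all classifiers is $\mathrm{opt}=\Phi(-1/\sigma)$, which is $0$ when $\sigma=0$. It is attained by $\mathrm{sign}(x_i)$ (Lemma B.1). We use $\mathrm{sign}(0)=1$ and set

$$q=\Pr(\mathrm{sign}(x_i)\ne c)=\mathrm{opt}+(1-p)(1-2\,\mathrm{opt})\le\tfrac12 .$$

**Encoders and heads.** An encoder of width $k\ge1$ is any measurable map $\phi$ from inputs to $\mathbb R^k$. A linear head for task $i$ is a classifier $f_i(x)=\mathrm{sign}(\langle\theta_i,\phi(x)\rangle+\theta_{i0})$. We measure a family of heads by its mean excess worst-group error

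$$\Delta=\frac1m\sum_{i=1}^m\Delta_i,\qquad \Delta_i=\mathrm{err}_i^{\rm wg}(f_i)-\mathrm{opt}.$$

**Zero-shot predictors.** Put $y_0=c$. There is a caption $t_{i,a}$, meaning "$y_i=a$", for each $0\le i\le m$ and $a=\pm1$. A text encoder $\omega$ gives the zero-shot classifier $\mathrm{sign}\langle\phi(x),\omega(t_{i,1})-\omega(t_{i,-1})\rangle$.

Any comparison of two prompts is a linear head, even if the prompts say to ignore the confounder. PfR and oracle group DRO also return linear heads.

Throughout, logarithms are natural and $h$ is the binary entropy function.

## 3. The width needed for robustness

### 3.1. Key insights and main result

**Theorem 3.1** (width threshold). *Let $k^\star=2q(1-q)m$.*

*(i) If $k>k^\star+4$, there are encoders $(\phi,\omega)$ of width $k$ whose zero-shot confounder classifier is exact and whose zero-shot label classifiers satisfy $\Delta_i\le 3k^\star/(k-k^\star-4)^2$ for every $i$.*

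*(ii) For every $\varepsilon\in(0,1)$ and $\sigma\ge0$ there are $\delta_0>0$ and $K_0$, independent of $p$ and $m$, with the following property. If $k^\star\ge K_0$ and $k\le(1-\varepsilon)k^\star$, then every encoder of width $k$ and every family of linear heads has $\Delta\ge\delta_0$.*

For example, $p=0.95$ gives $k^\star=0.095m$ when $\sigma=0$, and $k^\star\approx0.13m$ when $\sigma=1/2$. Our lower bounds use only inputs with $c=1$, so they persist if each value of the confounder gets its own head.

**Intuition.** Call task $i$ *exceptional* for an input if $\mathrm{sign}(x_i)\neq c$, and let $z_i$ indicate this event. Given $c$, the $z_i$ are independent Bernoulli($q$) variables. The heads cut $\mathbb R^k$ into cells, and a robust encoder must place the input in a cell whose pattern is close to $z$.

A polynomial can follow $z$ using one root for each change $z_i\ne z_{i+1}$, and there are about $k^\star$ changes. This gives (i).

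Part (ii) says that no other geometry does better. VC dimension alone cannot show this. The patterns with at most $k$ ones have VC dimension $k$, and they contain a typical $z$ once $k$ slightly exceeds $qm$. There is a second obstacle when $q$ is small. An error rate $\delta\gg q$ on the majority groups allows false exceptions to outnumber true ones, so the predicted pattern can be far denser than $z$.

### 3.2. Tolerating errors

Let $k_{\min}(\delta)$ be the least width at which some encoder and linear heads achieve $\Delta\le\delta$.

**Theorem 3.2** (rare minorities). *There is an absolute constant $C$ such that, if $\sigma=0$, $0<\delta\le1/4$, $1-p\le\sqrt\delta/4$ and $k^\star\ge C/\delta^2$, then*

$$(1-C\sqrt\delta)\,k^\star\le k_{\min}(\delta)\le(1-\sqrt\delta/6)\,k^\star .$$

**Theorem 3.3** (narrow encoders). *There are absolute constants $C,C'>0$ with the following properties. For every $\sigma\ge0$, every encoder of width $k$ and all linear heads,*

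$$\frac1m\sum_i\mathrm{err}^{\rm wg}_i(f_i)\ge\frac12-C\sqrt{\frac{k}{(1-p)m}} .$$

*If $\sigma=0$ and $k\le(1-p)m$, some encoder and linear heads have worst-group error at most $\frac12-C'\sqrt{k/((1-p)m)}$ on every task.*

The width-one encoder $\phi(x)=c$ already predicts the confounder perfectly and has average label accuracy $p$. Increasing the width to any $o((1-p)m)$ leaves the mean worst-group error at least $1/2-o(1)$, however the model is trained.

### 3.3. Patterns of halfspaces

For affine functions $A_1,\dots,A_m$ on $\mathbb R^k$, define their *pattern set*

$$T=\{(\mathbb 1[A_i(v)>0])_{i\le m}:v\in\mathbb R^k\}.$$

Write $|\tau|$ for the number of ones in a pattern $\tau$. The first lemma is a weighted count of patterns, in the spirit of the Upper Bound Theorem (see Section 5).

**Lemma 3.4** (weighted count). *If $a,b>0$ and $a+b\le1$, then*

$$\sum_{\tau\in T}(1-b)^{|\tau|}(1-a)^{m-|\tau|}\le(2k+1)\,\lambda^{k/2},\qquad\lambda=\frac{(1-a)(1-b)}{ab}\ge1 .$$

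The second lemma allows errors, measured separately on ones and on zeros. Its proof discards the erroneous coordinates at a controlled cost in relative entropy.

**Lemma 3.5** (approximate patterns). *Let $z_i\sim\mathrm{Bern}(q_i)$ be independent, with $0<q_i\le q\le1/2$, and put $s=\sum_iq_i$. Let $\tau$ be a random element of $T$, jointly distributed with $z$. Suppose $0<\delta\le1/4$ and*

$$\sum_iq_i\Pr(\tau_i\ne z_i\mid z_i=u)\le\delta s\qquad\text{for }u=0,1 .$$

*Put $\ell=1$ if $q\le\sqrt\delta$, and $\ell=\log(1/\delta)$ otherwise. Then*

$$k\ge2(1-q)s\left(1-48\sqrt{3\delta\ell+\frac{\log(4s+1)}{s}}\right).$$

The lemmas are proved in Appendix A and the theorems in Appendix B.

## 4. The width needed by contrastive pretraining

We extend the pretraining distribution $Q$ of Setlur et al. to $m$ tasks. Draw a caption $t_{i,a}$ uniformly, then draw $x$ conditioned on $y_i=a$. They analyze the spectral contrastive loss (HaoChen et al., 2021),

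$$-2\,\mathbb E_{(x,t)\sim Q}\langle\phi(x),\omega(t)\rangle+\mathbb E_{x\sim Q}\mathbb E_{t\sim Q}\langle\phi(x),\omega(t)\rangle^2. \tag{1}$$

By a *spectral minimizer* we mean a minimizer of (1) over all square-integrable encoders of width $k$.

Setlur et al. find that, for linear encoders of width two, confounder prompts succeed while label prompts fail. With many tasks, this behavior persists up to a width proportional to $m$.

**Proposition 4.1** (zero-shot behavior). *Let $p\ge0.9$, $\sigma\ge0$ and $2\le k\le m$. For every spectral minimizer, the zero-shot confounder classifier has error $e^{-\Omega(m)}$ on every group. The zero-shot label classifier has worst-group error at least $0.64$ on all but $4k$ tasks.*

For noisy features, retraining the heads does not reach the optimum until the width is essentially $m$.

**Theorem 4.2** (spectral and linear encoders). *Fix $\sigma>0$, $p\in(1/2,1)$ and $\varepsilon\in(0,1)$. There is $\delta_0>0$, independent of $m$, such that the following holds. If $k\le(1-\varepsilon)m$ and $\phi$ is linear or is the image encoder of a spectral minimizer, then all linear heads have $\Delta\ge\delta_0$.*

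In the example $p=0.95$, $\sigma=1/2$, these encoders must be more than seven times wider than necessary.

Now contrast each caption $t=t_{i,a}$ with its negation $\bar t=t_{i,-a}$:

$$\mathcal L=\mathbb E_{(x,t)\sim Q}\log\left(1+e^{-\langle\phi(x),\,\omega(t)-\omega(\bar t)\rangle}\right).$$

**Corollary 4.3** (negated captions). *Fix $\sigma=0$, $p\in[1/2,1)$ and $\varepsilon>0$. Let $m\to\infty$ with $k\ge(1+\varepsilon)k^\star$. Any encoders whose loss $\mathcal L$ is within $o(1)$ of the infimum at width $k$ have zero-shot classifiers with $\Delta\to0$.*

These three results are proved in Appendix C.

## 5. Related Work

**Robustness with frozen features.** Kirichenko et al. (2023) show empirically that retraining the last layer often restores worst-group accuracy. Setlur et al. (2024) obtain the group labels for this step by prompting. Xue et al. (2024) analyze how rich captions affect the robustness of multimodal contrastive learning. Our main lower bound concerns the existence of robust heads and does not depend on a training objective.

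**Embedding dimension.** The polynomial construction in Theorem 3.1(i) is due to Alon, Frankl and Rödl (1985). Grivas et al. (2024) use a version of it for sparse multi-label prediction.

Wang et al. (2026) show that retrieving *every* set of at most $s$ among $m$ items *exactly*, by inner products, takes dimension $\min\{2s,m-1\}$. Such a worst-case bound does not constrain typical sets or approximate answers. Weller et al. (2025) and Bangachev et al. (2026) prove bounds that assume a margin. Garg et al. (2026) treat linear encoders on worst-case sparse inputs. Kamath et al. (2020) allow errors and prove a lower bound of linear order for representing coordinate functions. Lemma 3.5 gives the exact leading constant at every bias, with group-conditional errors and no assumption of margin or linearity.

**Capacity and levels in arrangements.** For unbiased patterns, the threshold $m/2$ is Cover's (1965). Gardner's (1988) calculation for random points and biased outputs gives width of order $mq\log(1/q)$ for small $q$. We optimize over all configurations.

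The closest geometric result is Wagner's (2006) extension of McMullen's (1970) Upper Bound Theorem. It says that cyclic arrangements maximize the number of low-level vertices up to a constant factor; Streltsova and Wagner (2025) discuss the exact conjecture. Lemma 3.4 is a weighted statement of this kind for cells, and we do not claim its exponential rate as new. Its proof combines random sampling of constraints (Clarkson and Shor, 1989; Clarkson, 1993) with the reversal of the objective used in proofs of the Upper Bound Theorem (Seidel, 1995). Our contribution is the error-tolerant threshold, its uniformity in the bias, and its second-order term.

## 6. Conclusion and Limitations

In the many-task model, width $2q(1-q)m$ marks the limit of what better prompts, annotations or training can do for linear heads. For noisy features, the spectral loss stops well short of that limit.

Our theorems assume conditionally independent tasks with common parameters. For noiseless tasks with different minority rates $q_i$, Lemma 3.5 shows that vanishing worst-group error on every task needs width $(2-o(1))(1-\max_iq_i)\sum_iq_i$ as $\sum_iq_i\to\infty$. We do not know whether the threshold is $2\sum_iq_i(1-q_i)$ in general.

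The optimal encoder has very small margins, so norm constraints may raise the required width. Corollary 4.3 covers only noiseless features and says nothing about optimization. Nonlinear heads are outside our scope.

## A. Analysis of halfspace patterns

### A.1. Proof of Lemma 3.4

Write $W(\tau)=(1-b)^{|\tau|}(1-a)^{m-|\tau|}$. We induct on $k$. For $k=0$ there is one pattern, and its weight is at most $1$.

Let $k\ge1$, and choose a witness point for each pattern. Subtract a small constant from each $A_i$, so that the witnesses keep their patterns and avoid all zero sets. Then perturb the $A_i$ slightly into general position. No pattern is lost, so it suffices to bound the total weight of the open cells. Choose a linear function $F$ whose gradient is not in the span of any set of fewer than $k$ gradients $\nabla A_i$.

The cells on which $F$ is unbounded below all meet the hyperplane $F=-t$ for large $t$. By induction, their total weight is at most $(2k-1)\lambda^{(k-1)/2}\le(2k-1)\lambda^{k/2}$.

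On the closure of any other cell, $F$ is minimized at a vertex $v$, where exactly $k$ of the functions vanish. Call their index set $I$. Then

$$F(\cdot)-F(v)=\sum_{i\in I}\gamma_iA_i(\cdot),\qquad\gamma_i\ne0. \tag{2}$$

By optimality, the cell has $\tau_i=\mathbb 1[\gamma_i>0]$ for $i\in I$. Outside $I$ it has the signs of $v$. Thus $v$ determines the cell. Let $d$ and $u$ count the positive and negative $\gamma_i$, so $d+u=k$.

Form a random polyhedron. Impose each constraint $A_i\ge0$ with probability $a$ and each constraint $A_i\le0$ with probability $b$, making all $2m$ choices independently. Let $E_v$ be the event that $\gamma_iA_i\ge0$ is imposed for every $i\in I$ and that $v$ violates no imposed constraint. Define $E'_v$ in the same way with $\gamma_iA_i\le0$.

By (2), $v$ is the unique minimizer of $F$ over the polyhedron on $E_v$, and the unique maximizer on $E'_v$. Hence

$$\sum_v\Pr(E_v)\le1,\qquad\sum_v\Pr(E'_v)\le1 .$$

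The vertex violates $|\tau|-d$ constraints of the form $A_i\le0$ and $m-|\tau|-u$ of the form $A_i\ge0$. Therefore

$$\Pr(E_v)=W(\tau)\Big(\frac a{1-b}\Big)^d\Big(\frac b{1-a}\Big)^u=W(\tau)\lambda^{-k/2}\Big(\frac{a(1-a)}{b(1-b)}\Big)^{(d-u)/2},$$

$$\Pr(E'_v)=W(\tau)\Big(\frac a{1-a}\Big)^u\Big(\frac b{1-b}\Big)^d=W(\tau)\lambda^{-k/2}\Big(\frac{a(1-b)}{b(1-a)}\Big)^{(u-d)/2}.$$

Since $a+b\le1$, the two bases on the right are both at most $1$ if $a\le b$, and both at least $1$ otherwise. Their exponents are opposite. So one of the two probabilities is at least $W(\tau)\lambda^{-k/2}$.

Summing over $v$, these cells have total weight at most $2\lambda^{k/2}$. Adding the two contributions completes the induction. ∎

### A.2. Proof of Lemma 3.5

Put $\eta=\log(4s+1)/s$ and $g=6\sqrt{3\delta\ell+\eta}$. The claim is $k\ge2(1-q)s(1-8g)$, so we may assume $g\le1/8$ and $k\le2s$. Note that $g\ge10\sqrt\delta\ge\delta$. Define

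$$B=\min\Big\{\frac{1-q}q,\frac1g\Big\}\ge1,\qquad \pi_i=(1-g)\frac{Bq_i}{1-q_i}\le1-g .$$

**Step 1: two ways of discarding coordinates.** Given $(z,\tau)$, select $R\subseteq\{1,\dots,m\}$ by independent choices.

- Under $\mathbb P_0$, keep $i$ with probability $1-g$ if $z_i=1$, and with probability $\pi_i$ if $z_i=0$.
- Under $\mathbb P_1$, do the same, except that $i$ is never kept when $\tau_i\ne z_i$.

Write $\epsilon_{iu}=\Pr(\tau_i\ne z_i\mid z_i=u)$. The relative entropy between the two laws of $(z,\tau,R)$ is

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\sum_iq_i\epsilon_{i1}\log\frac1g+\sum_i(1-q_i)\epsilon_{i0}\log\frac1{1-\pi_i}.$$

The first sum is at most $\delta s\log(1/g)$. The function $\pi\mapsto\pi^{-1}\log\frac1{1-\pi}$ is increasing, so the second sum is at most $\delta Bs\log(1/g)$. Together they are at most $2\delta Bs\log(1/\delta)$.

If $q\le\sqrt\delta$ we can do better. Then $q\le g/10$, so $B=1/g$ and $\pi_i\le1/2$. The first sum is at most $\delta Bs$ and the second is at most $2\delta Bs$. In both cases,

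$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le3\delta\ell\,Bs. \tag{3}$$

**Step 2: the kept pattern has high entropy.** Let $n$ and $M$ be the expected numbers of ones and zeros in $z_R$ under $\mathbb P_1$. The hypothesis gives

$$1-\delta\le\frac{n}{(1-g)s}\le1,\qquad1-\delta\le\frac{M}{(1-g)Bs}\le1. \tag{4}$$

Under $\mathbb P_0$, conditionally on $R$, the coordinates of $z_R$ are independent Bernoulli($r$) variables with $r=1/(1+B)$. Let $H$ be the conditional entropy of $z_R$ given $R$ under $\mathbb P_1$. Data processing and the chain rule give

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge n\log\frac1r+M\log\frac1{1-r}-H\ge(n+M)\,h\Big(\frac n{n+M}\Big)-H. \tag{5}$$

**Step 3: small width forces low entropy.** Define

$$J(t)=n\,h(t/n)+M\,h(t/M),\qquad\kappa_0=\frac{nM}{n+M},\qquad\kappa=(1-g)\kappa_0 .$$

Suppose, for a contradiction, that $k\le2\kappa$.

Under $\mathbb P_1$ we have $z_R=\tau_R$, so $z_R$ lies in the pattern set of $(A_i)_{i\in R}$. Apply Lemma 3.4 to this family with $a=\kappa/M$ and $b=\kappa/n$, which satisfy $a+b=1-g$. For positive weights $W$, any random variable $X$ on a finite set has entropy at most $\log\sum W+\mathbb E\log(1/W(X))$. Using this for each $R$ and averaging,

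$$H\le\log(2k+1)+\kappa\log\lambda+n\log\frac1{1-b}+M\log\frac1{1-a}=\log(2k+1)+J(\kappa).$$

The first term on the right of (5) equals $J(\kappa_0)$. Since $\log(2k+1)\le\eta Bs$, combining with (3) and (5) yields

$$J(\kappa_0)-J(\kappa)\le(3\delta\ell+\eta)Bs=g^2Bs/36. \tag{6}$$

On the other hand, $J'(t)=\log\frac{(n-t)(M-t)}{t^2}$ vanishes at $\kappa_0$, and $-J''\ge1/(n-\kappa)$ on $[\kappa,\kappa_0]$. By (4), $M/n\ge7B/8$ and $n\ge(7/8)^2s$. Using also $g\le1/B$, we get

$$\kappa_0\ge\frac{7n}{15},\qquad n-\kappa\le n\Big(\frac nM+g\Big)\le\frac{15n}{7B}.$$

Thus

$$J(\kappa_0)-J(\kappa)\ge\frac{(g\kappa_0)^2}{2(n-\kappa)}\ge\Big(\frac7{15}\Big)^2\,\frac7{30}\,\Big(\frac78\Big)^2g^2Bs>\frac{g^2Bs}{26},$$

which contradicts (6).

**Step 4: conclusion.** We have shown that $k>2(1-g)\kappa_0$. Since $\kappa_0$ increases in both $n$ and $M$, (4) gives $\kappa_0\ge(1-g)^2sB/(1+B)$. Also

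$$\frac B{1+B}=\min\Big\{1-q,\frac1{1+g}\Big\}\ge(1-q)(1-g).$$

Hence $k\ge2(1-q)s(1-g)^4\ge2(1-q)s(1-8g)$. ∎

## B. Worst-group guarantees

Let $z_i=\mathbb 1[\mathrm{sign}(x_i)\ne c]$ and $\tau_i=\mathbb 1[f_i(x)\ne c]$. When $c=1$ and the heads are linear, $\tau$ belongs to the pattern set $T$ of the functions $A_i(v)=-\langle\theta_i,v\rangle-\theta_{i0}$.

**Lemma B.1.** *Every classifier $f_i$ has $\Delta_i\ge0$, with equality for $\mathrm{sign}(x_i)$. For $u=0,1$, the probability $\Pr(\tau_i\ne z_i\mid z_i=u,c=1)$ is at most $\Delta_i$ if $\sigma=0$, and at most $C_\sigma\sqrt{\Delta_i}$ if $\sigma>0$. The constant $C_\sigma$ depends only on $\sigma$.*

*Proof.* The classifier $\mathrm{sign}(x_i)$ has error $\mathrm{opt}$ on each group. If $\sigma=0$, the two probabilities are group errors, and we are done.

Let $\sigma>0$ and condition on $c=1$. Put $D(t)=\Pr(\tau_i\ne z_i\mid x_i=t)$. Conditioning further on $y_i$ does not change $D$, because the other inputs are independent of $(x_i,y_i)$. Let $\nu$ be the equal mixture of $\mathcal N(\pm1,\sigma^2)$. The mean error on the two groups with $c=1$ equals

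$$\mathrm{opt}+\int|\tanh(t/\sigma^2)|\,D(t)\,\nu(dt).$$

So the integral lies in $[0,\Delta_i]$. Splitting at $|t|=\sqrt{\Delta_i}$ and using concavity of $\tanh$ on $[0,\infty)$,

$$\int D\,d\nu\le\frac{\sqrt{\Delta_i}}\sigma+\frac{\sqrt{\Delta_i}}{\tanh(1/\sigma^2)} .$$

The law of $x_i$ is at most $2\nu$, and each value of $z_i$ has probability at least $\mathrm{opt}$. The claim follows. ∎

### B.1. Proof of Theorem 3.1

**(i)** Let $S$ count the indices $j$ with $z_j\ne z_{j+1}$. If $S\le k-2$, set

$$\Gamma(t)=(1-2z_1)\prod_{j:\,z_j\ne z_{j+1}}\big(j+\tfrac12-t\big).$$

Otherwise set $\Gamma=1$. Let $\phi(x)$ consist of $c$ followed by the $k-1$ coefficients of $c\,\Gamma$. Let

$$\omega(t_{0,a})=a(1,0,\dots,0),\qquad\omega(t_{i,a})=a(0,1,i,\dots,i^{k-2})\quad(i\ge1).$$

The confounder classifier is exact. When $S\le k-2$, the classifier for task $i$ returns $c(1-2z_i)=\mathrm{sign}(x_i)$.

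We have $\mathbb ES\le k^\star$. Non-adjacent change indicators are independent, so $\operatorname{Var}S\le3k^\star$. Conditioning on a group of task $i$ changes only the law of $z_i$, and altering $z_i$ changes $S$ by at most $2$. By Chebyshev's inequality, $S>k-2$ has probability at most $3k^\star/(k-k^\star-4)^2$ on every group.

**(ii)** Suppose $\Delta<\delta_0$, and condition on $c=1$. By Lemma B.1 and Jensen's inequality, Lemma 3.5 applies with $q_i=q$ and $s=qm\ge k^\star/2$. We take $\delta=\delta_0$ if $\sigma=0$, and $\delta=C_\sigma\sqrt{\delta_0}$ otherwise. For $\delta_0$ small and $K_0$ large in terms of $\varepsilon$ and $\sigma$, the lemma gives $k>(1-\varepsilon)k^\star$. ∎

### B.2. Proof of Theorem 3.2

Here $q=1-p$. For the lower bound, apply Lemmas B.1 and 3.5, where now $\ell=1$. Since $s\ge k^\star/2\ge\delta^{-2}$, we have $\log(4s+1)/s\le2/\sqrt s\le2\delta$.

For the upper bound, let $L=\lfloor\sqrt\delta/(2q)\rfloor$, so that $\sqrt\delta/4\le qL\le\sqrt\delta/2$. Obtain $z'$ from $z$ by filling in every run of at most $L$ zeros that lies between two ones. No one is erased. A zero is filled only if there is a one within distance $L$ on each side, which has probability at most $(qL)^2\le\delta/4$.

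Let $N$ count the ones of $z$ immediately preceded by $L+1$ zeros. Then $z'$ has at most $2N+2$ changes, and

$$2\,\mathbb EN\le k^\star(1-q)^L\le k^\star e^{-\sqrt\delta/4}\le(1-\sqrt\delta/5)\,k^\star .$$

Two of the events counted by $N$ are independent if their windows are disjoint, and mutually exclusive otherwise. So $\operatorname{Var}N\le\mathbb EN$, and altering one coordinate changes $N$ by at most $1$.

Apply the construction of Section B.1 to $z'$, with $k=\lfloor(1-\sqrt\delta/6)k^\star\rfloor$. By Chebyshev's inequality, on each group $z'$ has more than $k-2$ changes with probability $O(1/(\delta k^\star))$. This is at most $\delta/2$ when $C$ is large. Every group error is then at most $\delta$. ∎

### B.3. Proof of Theorem 3.3

Write $\alpha=1-p$ and $\xi_i=\mathbb 1[y_i\ne c]$.

For the lower bound, condition on $c=1$. The two group errors of task $i$ sum to $1-\operatorname{Cov}(\tau_i,\xi_i)/(\alpha p)$. With an independent copy $\xi'$ of $\xi$,

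$$\sum_i\operatorname{Cov}(\tau_i,\xi_i)\le\mathbb E\max_{\tau\in T}\sum_i\tau_i(\xi_i-\xi'_i).$$

Given the set where $\xi$ and $\xi'$ differ, the differences are independent uniform signs. This set has expected size $2\alpha pm$. The family $T$ has VC dimension at most $k$, because $k+1$ halfspaces in $\mathbb R^k$ cannot produce all patterns.

We use the standard chaining bound (Wainwright, 2019, Chapter 5). For a family in $\{0,1\}^N$ of VC dimension at most $k$, the expected maximum inner product with a uniform sign vector is $O(\sqrt{kN})$. By Jensen's inequality, the covariances sum to $O(\sqrt{k\alpha m})$. Dividing by $\alpha pm$ gives the claim.

For the upper bound, split the tasks into $k$ blocks of size at most $L=\lceil m/k\rceil$. Put $s=\sqrt{\alpha L}$, so $1\le s\le\sqrt{2\alpha m/k}$. Give each block the feature

$$c\,\Big(t-\sum_{j\in\text{block}}\xi_j-sG\Big),$$

where $G$ is a coordinate of $x_{\rm n}$. Every task in the block uses the sign of this feature.

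For a task $i$ in the block, let $Y=\sum_{j\in\text{block},\,j\ne i}\xi_j+sG$. Its group errors are $\Pr(Y\le t-1)$ and $\Pr(Y>t)$. Choose $t$ to make them equal. Then the median of $Y$ lies in $[t-1,t]$. Since $\operatorname{Var}Y\le2s^2$, this whole interval is within $3s$ of $\mathbb EY$.

The binomial part of $Y$ is within $2s$ of its mean with probability at least $3/4$. So the density of $Y$ on $[t-1,t]$ is at least $\frac3{4s}\Phi'(5)$. Each group error is therefore at most $\frac12-\frac3{8s}\Phi'(5)$. ∎

## C. Analysis of contrastive pretraining

### C.1. Spectral minimizers

We use the operator view of (1), as in Theorem A.1 of Setlur et al. Let $p>1/2$, $\rho=2p-1$ and $\eta_i(x)=\mathbb E[y_i\mid x]$ for $0\le i\le m$.

The density of $Q$ relative to the product of its marginals is $K(x,t_{i,a})=1+a\eta_i(x)$. Up to an additive constant, (1) is the squared $L^2$ distance from $\langle\phi,\omega\rangle$ to $K$. By the Eckart–Young theorem, the score of every minimizer is a truncated singular value decomposition of $K$. The squared singular values are $1$, from the constant function, and the eigenvalues of $\Sigma/(m+1)$, where $\Sigma=\mathbb E\,\eta\eta^\top$.

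Put $\zeta=c\,\eta$. Then $\zeta_0=1$, and $\zeta_1,\dots,\zeta_m\in[-1,1]$ are i.i.d. and independent of $c$. They have mean $\rho$ and variance $v\in(0,1-\rho^2]$. With $\mu=\mathbb E\zeta$,

$$\Sigma=\mu\mu^\top+v\,\mathrm{diag}(0,1,\dots,1).$$

This matrix is positive definite with trace at most $m+1$. So $K$ has rank $m+2$, and the constant function comes strictly first.

On $V=\{w:w_0=0,\ \sum_iw_i=0\}$, the matrix $\Sigma$ acts as $vI$. On the plane $V^\perp$, the determinant of $\Sigma-vI$ is $-vm\rho^2<0$. So this plane has one eigenvalue $\Lambda>v$ and one below $v$. The top eigenvector is

$$w^\star=(1,\rho\beta,\dots,\rho\beta),\qquad\beta=\frac\Lambda{\Lambda-v}>1 .$$

For $2\le k\le m$, the score of a minimizer is therefore $1+a(\Pi\eta)_i$. Here $\Pi$ projects orthogonally onto the span of $w^\star$ and some $(k-2)$-dimensional subspace of $V$.

For all $1\le k\le m$, the score has rank exactly $k$. Hence the coordinates of $\phi$ lie in the span of $1,\eta_0,\dots,\eta_m$.

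### C.2. Proof of Proposition 4.1

Zero-shot classifier $i$ returns $c$ whenever $(\Pi\zeta)_i>0$.

For the confounder, $(\Pi\zeta)_0$ is a positive multiple of $1+\rho\beta\sum_{j\ge1}\zeta_j$. Conditioning on a group affects one summand. Hoeffding's inequality gives error $e^{-\Omega(m)}$.

For $i\ge1$, since $\mu\perp V$,

$$(\Pi\mu)_i=\rho\,\frac{\beta+m\rho^2\beta^2}{1+m\rho^2\beta^2}\ge\rho .$$

Consequently

$$(\Pi\zeta)_i\ge\rho-(1+\rho)\Pi_{ii}+Z_i,\qquad Z_i=\sum_{j\ne0,i}\Pi_{ij}(\zeta_j-\rho).$$

The variable $Z_i$ is centered, is independent of $(y_i,c)$, and has variance at most $v\,\Pi_{ii}(1-\Pi_{ii})$.

Because $\operatorname{tr}\Pi<k$, all but $4k$ tasks have $\Pi_{ii}\le1/4$. For those tasks, $\rho\ge0.8$ gives $(\Pi\zeta)_i\ge0.35+Z_i$ and $\operatorname{Var}Z_i\le0.0675$. By Cantelli's inequality, on the groups with $y_i=-c$ the classifier returns $c$ with probability at least $0.35^2/(0.35^2+0.0675)>0.64$. ∎

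### C.3. Proof of Theorem 4.2

Condition on $c=1$. In both cases the heads have the form

$$f_i=\mathrm{sign}\Big(\sum_{j=1}^mw_{ij}\,\psi(x_j)+N_i\Big).$$

Here $N_i$ is independent of $x_1,\dots,x_m$, and the vectors $w_i$ lie in a common subspace $E\subseteq\mathbb R^m$ of dimension at most $k$. For linear encoders, $\psi(t)=t$. For spectral minimizers, Section C.1 gives $\psi(t)=\tanh(t/\sigma^2+\operatorname{artanh}\rho)$.

Fix $t>0$, and let

$$D_t=\psi(t)-\psi(-t),\qquad p_t=\min\{\Pr(0<x_i<t),\ \Pr(-t<x_i<0)\}>0 .$$

Put $\gamma_i=\Pr(f_i\ne\mathrm{sign}(x_i))$, which is at most $C_\sigma\sqrt{\Delta_i}$ by Lemma B.1. Put $Y=\sum_{j\ne i}w_{ij}\psi(x_j)$.

If $Y+N_i+w_{ii}\psi(0)<-|w_{ii}|D_t$, the head disagrees with $\mathrm{sign}(x_i)$ for all $x_i\in(0,t)$. If the same quantity is at least $|w_{ii}|D_t$, the head disagrees for all $x_i\in(-t,0)$. So, by independence, $Y+N_i$ lies in a half-open interval of length $2|w_{ii}|D_t$ with probability at least $1-\gamma_i/p_t$. In particular, $w_{ii}\ne0$ when $\gamma_i<p_t$.

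Fixing a suitable value of $N_i$ and taking an independent copy $Y'$ of $Y$, we obtain

$$\Pr\big(|Y-Y'|\le2|w_{ii}|D_t\big)\ge1-2\gamma_i/p_t .$$

Let $r_i^2=\sum_{j\ne i}w_{ij}^2$. The second moment of $Y-Y'$ is a positive constant times $r_i^2$, and its fourth moment is $O(r_i^4)$. By the Paley–Zygmund inequality, $\Pr(|Y-Y'|\ge c_0r_i)\ge c_0$ for some $c_0\in(0,1)$ depending only on $p$ and $\sigma$. Thus $2\gamma_i/p_t<c_0$ implies $r_i\le2|w_{ii}|D_t/c_0$.

Since $D_t\to0$ as $t\to0$, there is $\delta_1>0$, depending only on $p,\sigma,\varepsilon$, such that

$$\Delta_i\le\delta_1\quad\Longrightarrow\quad w_i\ne0\ \text{ and }\ w_{ii}^2/\|w_i\|^2\ge1-\varepsilon/3 .$$

This ratio is at most the $i$-th diagonal entry of the orthogonal projection onto $E$. Those entries sum to at most $k$.

If $\Delta<\varepsilon\delta_1/3$, then at least $(1-\varepsilon/3)m$ tasks have $\Delta_i\le\delta_1$. This forces $k\ge(1-\varepsilon/3)^2m>(1-\varepsilon)m$. So we may take $\delta_0=\varepsilon\delta_1/3$. ∎

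### C.4. Proof of Corollary 4.3

Use the encoders of Section B.1, but set $\phi=0$ when $S>k-2$. On the other inputs, every true caption scores strictly above its negation. Scaling $\phi$ up gives

$$\inf\mathcal L\le\Pr(S>k-2)\log2=o(1).$$

Conversely, each zero-shot mistake incurs loss at least $\log2$, and each group has probability at least $(1-p)/2$. So any encoders satisfy

$$\Delta\le\frac{m+1}m\cdot\frac{2\mathcal L}{(1-p)\log2}.$$

Encoders within $o(1)$ of the infimum therefore have $\Delta\to0$. ∎
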